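\documentclass[11pt,a4paper]{article}
\usepackage[top=60pt,bottom=60pt,left=82pt,right=82pt]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}[1]{\smallskip\noindent\textbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\sm}{s_{\max}}

\title{On the Cost of Batch Splitting in Persistent-Idle and Join-the-Idle-Queue Load Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Atar, Keslassy, Mendelson, Orda and Vargaftik proved that \textit{PI-Split}, the batch-splitting variant of the Persistent-Idle policy, is stable at every subcritical load however it divides batches among idle servers. They simulated even splitting, and observed that it also enlarges the stability region of Join-the-Idle-Queue (JIQ).

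We show that even splitting performs poorly when batches are large and infrequent. Fix the load, the bound on service capacities and the number of distinct server speeds. Suppose that $n$ servers receive a batch of mean size $b$ with a sufficiently small probability $p$ per slot. Then PI-Split with even splitting has mean completion time $\Omega(b/(1+np))$, and $\Omega(b)$ if capacities are deterministic. For batches of constant size $b\ge n$ and large $n$, we construct another splitting function, tuned to the rates and the load, that attains the optimal order $b/n$. The delay of PI-Split can thus be improved by a factor of order $n$ with no additional feedback. We also construct, for every $\delta>0$, a system in which JIQ is stable at all loads up to $1-\delta$ without splitting, and unstable at all loads from $\delta$ up with splitting.
\end{abstract}

{\small\textbf{\textit{Keywords---}} Parallel Server Model; Load Balancing; Persistent-Idle; Join-the-Idle-Queue; Batch Splitting; Lower Bounds}

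\section{Introduction}

In token-based load distribution, a server contacts the dispatcher only when its queue empties, and arriving work goes to an idle server whenever possible. If all servers are busy, Join-the-Idle-Queue (JIQ) \cite{Lu} routes at random, whereas Persistent-Idle (PI) \cite{PI1} keeps using the server that was idle last. With single jobs and exponential service, JIQ has vanishing waiting times as the number of servers grows, even with several server speeds \cite{Stolyar}. In a fixed heterogeneous system, however, it can be unstable at subcritical loads (see, e.g., \cite{Zhou}).

Atar et al.\ \cite{PI2} studied PI with batch arrivals and random service capacities. They introduced PI-Split, which may divide a batch among the idle servers by an arbitrary function, and proved stability at all subcritical loads. Their result does not distinguish between splitting functions. Their simulations use the natural one, an even split among all idle servers. They also found in simulations that splitting enlarges the stability region of JIQ, and asked for a formal analysis and for ways of using splitting to improve token-based policies.

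In this paper we show that the choice of splitting function can matter by a factor of order $n$, the number of servers. An even split spends all tokens at once, and the servers that share a batch return their tokens at nearly the same time. A batch that arrives in between finds almost none, even in a lightly loaded system.

Our main contribution is a lower bound that quantifies this effect, together with a construction that avoids it. Let $p$ be the probability that a batch arrives in a slot and let $b$ be its mean size. Fix the load, the capacity bound and the number of distinct speeds. For $p$ below a constant, even splitting gives mean completion time $\Omega(b/(1+np))$ for every batch-size distribution with finite variance (Theorem \ref{thm:lower}). If capacities are deterministic or $p\le 1/n$, the bound is $\Omega(b)$, the order of the time that one server needs for a whole batch. Every function that gives each idle server a fixed share of the batch also loses a logarithmic factor. In contrast, for constant batch size $b\ge n$ and large $n$, a function that keeps tokens in reserve attains $O(b/n)$, which no policy can beat by more than a constant factor (Theorem \ref{thm:upper}).

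For JIQ the same effect destroys stability. With two deterministic speeds and large constant batches, splitting can shrink the set of stable loads from almost all of $(0,1)$ to almost none of it (Theorem \ref{thm:jiq}). The observation of \cite{PI2} therefore does not hold throughout their model.

Other analyses of split batches concern queue-length information. Batch-filling is studied in \cite{Ying}, and in \cite{Weng} for batches of size $o(\sqrt n)$. Splittable and unsplittable routing with several dispatchers is treated in \cite{Goren}. The number of servers to give a parallel job is studied in \cite{Berg}, and in \cite{Ghanbarian} for a loss model with bounded parallelism. We know of no earlier delay bounds for PI-Split. Our construction borrows three ideas: overflow through ordered groups of servers \cite{Kosten} (see \cite{Anselmi} for a helper pool for multiserver jobs), Crommelin's comparison of a queue with itself one service time earlier \cite{Crommelin}, and the multiscale induction familiar from percolation.

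Section \ref{sec:model} defines the model and the policies. Section \ref{sec:main} states and proves the results. Section \ref{sec:compare} relates them to the simulations of \cite{PI2}.

\section{Model}\label{sec:model}

\subsection{The system}

We use the discrete-time model of \cite{PI2}, with one dispatcher and $n$ servers, each with its own FIFO queue.

\T{Batch arrivals.} In slot $t$, $a(t)$ jobs arrive. The $a(t)$ are i.i.d.\ copies of a random variable $a$ with finite variance. We set
\[
\lambda=\E a,\qquad p=\Pb(a>0)\in(0,1),\qquad b=\lambda/p .
\]
A \textit{batch} always means a nonempty one. We write $A(u,t]$ for the number of batches in slots $u+1,\dots,t$.

\T{Service capacities.} Server $i$ can complete $s_i(t)\in\{1,\dots,\sm\}$ jobs in slot $t$. Each sequence $s_i$ is i.i.d.\ with mean $\mu_i$, and all primitive sequences are independent. Let $K$ be the number of distinct values among the $\mu_i$, and let $v=\max_i\mathrm{Var}(s_i(1))$. The \textit{load} is $\rho=\lambda/\sum_i\mu_i<1$. In particular, $\rho n\le\lambda\le\sm n$.

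\T{Queue lengths.} If $a_i(t)$ jobs are routed to server $i$ in slot $t$, then
\[
Q_i(t)=[Q_i(t-1)+a_i(t)-s_i(t)]^+ .
\]
Let $I(t)=\{i:Q_i(t)=0\}$. When routing in slot $t$, the dispatcher holds the tokens of the idle servers $I(t-1)$. The jobs of a batch that go to one server form a \textit{sub-batch}.

\subsection{The policies}

\T{PI-Split.} If $I(t-1)\ne\emptyset$, a \textit{splitting function} divides the batch among servers of $I(t-1)$. It may depend on $Q(t-1)$, $a(t)$ and independent randomness. In such slots the Last-Idle server is redrawn uniformly from $I(t-1)$. If $I(t-1)=\emptyset$, the Last-Idle server is unchanged and receives the whole batch.

\T{Even and exhaustive splitting.} Under \textit{even splitting}, each of the $N$ idle servers receives $\lfloor a(t)/N\rfloor$ or $\lceil a(t)/N\rceil$ jobs. For $\kappa\in(0,1]$, a splitting function is \textit{$\kappa$-exhaustive} if every idle server receives at least $\lfloor\kappa a(t)/n\rfloor$ jobs. Even splitting is $1$-exhaustive. Splitting in proportion to the rates is $(1/\sm)$-exhaustive.

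\T{JIQ.} We use the two versions simulated in \cite{PI2}. The unsplittable version, uJIQ, sends the batch to a uniformly chosen idle server, or to a uniformly chosen server if none is idle. The splittable version, sJIQ, splits evenly among the idle servers. If none is idle, it sends each job to an independent, uniformly chosen server.

\T{Stability and completion time.} Each policy defines a Markov chain. Since $p<1$, the chain is irreducible on the states reachable from the empty system. The policy is \textit{stable} if this chain is positive recurrent. In that case, by Little's law, the steady-state mean job completion time, counting the arrival slot, is
\[
D=1+\lambda^{-1}\,\E\sum_iQ_i(0).
\]
For an unstable policy we set $D=\infty$.

\section{Main results}\label{sec:main}

\subsection{Elementary bounds}

We first relate the completion time to the number of servers that a batch can use.

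\begin{proposition}\label{prop:basic}
Every policy has $D\ge b/(2\sm n)$. For a stable PI-Split policy, in steady state,
\begin{equation}\label{eq:basic}
D\ge\frac{\E a^2}{2\sm\lambda}\,\E\Big[\frac1{|I(0)|\vee1}\Big].
\end{equation}
\end{proposition}

\begin{proof}
The $j$th job of a sub-batch needs at least $j/\sm$ slots. By convexity, the completion times of $a$ jobs spread over at most $N$ servers sum to at least $a^2/(2\sm N)$. The first claim follows from $N\le n$ and $\E a^2\ge\lambda b$. Under PI-Split, the batch of slot $1$ uses at most $|I(0)|\vee1$ servers, and $a(1)$ is independent of $I(0)$.
\end{proof}

\subsection{Overview}

The lower bound counts the slots in which tokens come back. Servers of equal speed that share a batch evenly finish at about the same time. The expected number that miss this time by more than $h$ slots is $O(vb/h^2)$, \textit{however many servers share the batch}. We take $h$ to be a small multiple of $1/p$. Then at least half of all windows of length $h$ return only $O(vnp)$ tokens, and a batch that follows another within such a window has no more than these.

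For the upper bound, batches overflow through a sequence of reserve pools. The difficulty is that PI-Split sometimes has to place a whole batch on one server. This blocks the server for a long time and may cause further overflow. We handle this feedback by adding the work waiting in a pool to the work that has overflowed from it. The sum increases only when the pool is nearly full, and a nearly full pool must have started much work recently. The next lemma turns these two facts into a bound. It also yields the stability of uJIQ.

\begin{lemma}\label{lem:back}
Let $\Gamma:\mathbb Z\to\mathbb R$, let $R\subset\mathbb Z$, let $d\ge1$ be an integer, and let $A$ and $X$ be counting measures on $\mathbb Z$. Suppose that
\begin{itemize}
\item $\Gamma(t)-\Gamma(t-1)\le A(t-1,t]$ for all $t$;
\item $\Gamma(t)\le\Gamma(t-1)$ for $t\notin R$;
\item $\Gamma(t)-\Gamma(t-d)\le X(t-d,t]$ for $t\in R$.
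\end{itemize}
Then $\Gamma(t)-\Gamma(u)\le A(u,u+d]+X(u,t]$ for all $u\le t$.
\end{lemma}

\begin{proof}
For $t\le u+d$, use the first hypothesis. For larger $t$ use induction, passing to $t-1$ if $t\notin R$ and to $t-d$ if $t\in R$.
\end{proof}

We also use Kingman's bound \cite{Kingman}: if a random walk starts at zero and has i.i.d.\ steps of mean $-\delta<0$ and variance $\sigma^2$, then its supremum has mean at most $\sigma^2/(2\delta)$.

\subsection{Lower bounds for PI-Split}

\begin{theorem}\label{thm:lower}
Consider PI-Split.\\
(i) Let $c=\rho/(28K\sm)$ and assume $p\le c$. Under even splitting,
\[
D\ge\frac{c}{64\sm}\cdot\frac{b}{1+24v\lambda p/c}.
\]
(ii) Under every $\kappa$-exhaustive splitting function,
\[
D\ge\frac{b}{16\sm n}\,\log\frac{1+\kappa\rho n/(4\sm)}{1+np}.
\]
\end{theorem}

Part (ii) does not involve $K$. For fixed $\kappa$, $\rho$ and $\sm$, its logarithm equals $\log\min\{n,1/p\}-O(1)$.

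\begin{proof}
We may assume stability, and we work with a stationary version indexed by $\mathbb Z$. The \textit{clearing slot} of a sub-batch is the slot in which its last job is served. Define
\[
V_j(t)=\Big|\Big\{i:\ 0<Q_i(t-1)\le\sum_{u=t}^{t+j-1}s_i(u)\Big\}\Big|.
\]
By FIFO, $V_j(t)$ is at most the number of sub-batches with clearing slot in $[t,t+j-1]$. It is independent of $a(t),a(t+1),\dots$. Its law does not depend on $t$, and we write $V_j=V_j(0)$.

\T{Reduction to returning tokens.} Suppose that the splitting function is $\kappa$-exhaustive, and let $h$ be an integer with $1\le h\le\kappa\rho/(4\sm p)$. Call a batch \textit{large} if it has at least $b/2$ jobs. Since $b/n\ge\rho/p$, a large batch gives every idle server at least $\lfloor\kappa\rho/(2p)\rfloor\ge2\sm h$ jobs.

Let $\theta=\Pb(a\ge b/2\mid a>0)$. The Paley--Zygmund inequality gives $\theta\ge b^2/(4\E[a^2\mid a>0])$, that is,
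\begin{equation}\label{eq:pz}
\theta\,\E a^2/\lambda\ge b/4 .
\end{equation}
For $1\le j\le h$, let $E_j$ be the event that the last large batch up to slot $0$ arrives in slot $1-j$. These events are disjoint. As $ph\le1/4$, we have $\Pb(E_j)=\theta p(1-\theta p)^{j-1}\ge\theta p/2$.

On $E_j$, the servers in $I(-j)$ are still busy at the end of slot $0$. Hence $|I(0)|\le V_j(1-j)$ on $E_j$. Moreover, $V_j(1-j)$ is independent of $E_j$. Using \eqref{eq:basic} and \eqref{eq:pz}, we obtain
\begin{equation}\label{eq:reduction}
D\ge\frac{bp}{16\sm}\sum_{j=1}^h\E\Big[\frac1{V_j\vee1}\Big].
\end{equation}

\T{Part (i).} Take $\kappa=1$ and $h=\lfloor c/p\rfloor$, so that $c/2\le ph\le c$. Suppose that an idle server $i$ receives $x$ jobs in slot $t$, and denote their clearing slot by $t-1+T$. Call this sub-batch a \textit{straggler} if $|T-x/\mu_i|>h+1$. Conditionally on the history up to and including the routing decision,
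\begin{equation}\label{eq:straggler}
\Pb(|T-x/\mu_i|>h+1)\le3vx/h^2 .
\end{equation}
The proof is in the Appendix. Summing over sub-batches, the expected number of stragglers created per slot is at most $3v\lambda/h^2$. By stationarity, the expected number that clear in $[0,h-1]$ is at most $3v\lambda/h$. Their number therefore exceeds $12v\lambda/h$ with probability at most $1/4$.

Next we place marks on the real line. A batch that arrives in slot $t$ and finds $N\ge1$ idle servers places a mark at $t-1+a(t)/(N\mu)$ for each of the $K$ speeds $\mu$. A batch that finds no idle server places one mark at its clearing slot. Every sub-batch other than a straggler clears within distance $h+2$ of a mark.

The marks are stationary under integer shifts, with intensity at most $Kp$. The probability that some mark lies within distance $h+2$ of $[0,h-1]$ is thus at most $Kp(3h+4)\le7Kph\le1/4$. We conclude that
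\[
\Pb(V_h\le12v\lambda/h)\ge1/2 .
\]
Since $V_j\le V_h$ and $1/h\le2p/c$, each expectation in \eqref{eq:reduction} is at least $\frac12(1+24v\lambda p/c)^{-1}$. Part (i) follows from $ph\ge c/2$.

\T{Part (ii).} Take $h=\lfloor\kappa\rho/(4\sm p)\rfloor$. If $h=0$, the asserted bound is negative. Otherwise, note that a batch has at most $n$ sub-batches, so $\E V_j\le jnp$. By Jensen's inequality,
\[
p\sum_{j=1}^h\E\Big[\frac1{V_j\vee1}\Big]\ge\sum_{j=1}^h\frac p{1+jnp}\ge\frac1n\log\frac{1+(h+1)np}{1+np}.
\]
Substituting into \eqref{eq:reduction} completes the proof.
\end{proof}

\subsection{An order-optimal splitting function}

\begin{theorem}\label{thm:upper}
There are constants $C$ and $n_0$, depending only on $\rho$ and $\sm$, with the following property. If $n\ge n_0$ and every batch has the same size $b\ge n$, then PI-Split with a suitable splitting function is stable and satisfies
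\[
D\le Cb/n .
\]
The function uses the parameters $n,b,\rho,\sm,\mu_1,\dots,\mu_n$, and depends on the queue lengths only through the set of idle servers.
\end{theorem}

\noindent\textit{Proof.} Put $\eta=(1-\rho)/10$. Let $g_0$ be a power of two that is sufficiently large in terms of $\rho$ and $\sm$, and assume $n\ge2g_0^2$. All unspecified constants below depend only on $\rho$ and $\sm$.

\T{Scales.} Start from $2^{\lfloor\log_2n\rfloor}$ and repeatedly replace $2^k$ by $2^{\lceil k/2\rceil}$, stopping at the first value that is at most $g_0^2$. List the values as $g_1<\dots<g_L$. Then
\[
L\ge2,\qquad g_0<g_1\le g_0^2,\qquad g_{\ell-1}^2/2\le g_\ell\le g_{\ell-1}^2,\qquad n/2<g_L\le n .
\]
Define $w_\ell=\lfloor n/g_\ell\rfloor$, $\beta=\lceil3b/n\rceil$ and $d_\ell=\beta g_\ell$. Since $w_\ell\ge n/(2g_\ell)$ and $\beta\le4b/n$,
\begin{equation}\label{eq:scales}
\lceil b/w_\ell\rceil\le d_\ell,\qquad w_\ell d_\ell\le\beta n,\qquad 1\le pd_\ell\le4\sm g_\ell .
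\end{equation}

\T{Pools.} Choose disjoint sets of servers $P_2,\dots,P_L$ with $|P_\ell|=100\sm g_{\ell-1}w_\ell$. Together they contain at most $400\sm n/g_1\le\eta n/\sm$ servers. The remaining servers form $P_1$.

Divide $P_1$ into $J=\lceil\sm/\eta\rceil$ groups
\[
G_j=\{i\in P_1:\nu_j\le\mu_i<\nu_j+\eta\},\qquad\nu_j=1+(j-1)\eta .
\]
Call $j$ \textit{active} if $|G_j|\ge\eta n/(J\sm)$. The reserve pools, the inactive groups and the rounding of rates each cost at most $\eta n$ in capacity. Hence
\begin{equation}\label{eq:capacity}
M:=\sum_{j\text{ active}}\nu_j|G_j|\ge(1-3\eta)\sum_i\mu_i .
\end{equation}

\T{The splitting function.} Each batch independently draws an active label $j$ with probability $\nu_j|G_j|/M$. Pool $P_1$ \textit{accepts} it if $G_j$ has at least $w_1$ idle servers. For $\ell\ge2$, pool $P_\ell$ accepts it if $P_\ell$ has at least $w_\ell$ idle servers.

The batch is split evenly among the $w_\ell$ lowest-indexed idle servers of the first accepting pool $P_\ell$, taken from $G_j$ if $\ell=1$. If no pool accepts, the whole batch goes to the lowest-indexed idle server. If there is no idle server, it goes to the Last-Idle server, as PI-Split requires.

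\T{Blocks and overflow.} Start the system empty at time $0$. Regard every batch sent to $P_\ell$, whether split or not, as $w_\ell$ \textit{blocks}, each with $\lfloor b/w_\ell\rfloor$ or $\lceil b/w_\ell\rceil$ jobs and with \textit{weight} $1/w_\ell$. A block \textit{starts} when its first job is served, and is \textit{waiting} until then. The blocks of an accepted batch are its sub-batches, and they start on arrival. The blocks of any other batch are served consecutively by one server.

Let $\Gamma_\ell(t)$ be $A(0,t]$ minus the total weight of the blocks started in $P_1\cup\dots\cup P_\ell$ by time $t$. Set $\Gamma_\ell(t)=0$ for $t\le0$. Equivalently,
\begin{equation}\label{eq:gamma}
\Gamma_\ell(t)=\#\{\text{batches sent to }P_{\ell+1},\dots,P_L\}+\text{waiting weight in }P_1,\dots,P_\ell .
\end{equation}
Let $R_\ell$ be the set of slots $t\ge1$ with a batch that none of $P_1,\dots,P_\ell$ accepts. The function $\Gamma_\ell$ can increase only in these slots.

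Extend the i.i.d.\ arrivals, labels and capacities to all of $\mathbb Z$. The \textit{level-$\ell$ cells} are the intervals $(kd_\ell,(k+1)d_\ell]$, $k\in\mathbb Z$. Cells of different levels are nested. The following lemma is proved after the theorem.

\begin{lemma}\label{lem:cells}
The cells of each level can be classified as good or bad, by a rule that is invariant under shifts by one cell, so that the following hold. Let $X_\ell(u,t]$ count the batches in $(u,t]$ that lie in bad level-$\ell$ cells.\\
(a) A level-$\ell$ cell is bad with probability at most $g_\ell^{-8}$. Its status depends only on the arrivals, labels and capacities in the five cells centered at it.\\
(b) For all $u\le t$, $\ \Gamma_\ell(t)-\Gamma_\ell(u)\le A(u,u+d_\ell]+X_\ell(u,t]$.\\
(c) For $\ell\ge2$ and $t\in R_\ell$, $\ \Gamma_\ell(t)-\Gamma_\ell(t-d_\ell)\le2X_\ell(t-d_\ell,t]-1$.
\end{lemma}

For a level-$\ell$ cell, let $\zeta$ be the number of batches in it if it is bad, and zero otherwise. The number of batches in a cell is binomial with mean $pd_\ell\ge1$. By (a), \eqref{eq:scales} and the Cauchy--Schwarz inequality,
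\begin{equation}\label{eq:zeta}
\E\zeta\le2pd_\ell\,g_\ell^{-4},\qquad\E\zeta^2\le C_1g_\ell^{-2}.
\end{equation}

\T{Waiting blocks.} By \eqref{eq:gamma}, $\Phi=\Gamma_L$ is the total waiting weight. Write $d=d_L$. We claim that for every $t$ there is $t'\in(t-2d,t-d]$ with
\begin{equation}\label{eq:lindley}
\Phi(t)\le\big[\Phi(t')+2X_L(t',t]-1/n\big]^+ .
\end{equation}
If $(t-d,t]$ meets $R_L$, let $\tau$ be its last slot in $R_L$. Then $\Phi(t)\le\Phi(\tau)$, and (c) gives the claim with $t'=\tau-d$. Otherwise take $t'=t-d$. No new waiting block is created in $(t',t]$. Every block has at most $d$ jobs, so if $\Phi(t')>0$, some waiting block starts in $(t',t]$. Its weight is at least $1/n$, which proves \eqref{eq:lindley}.

Let $\zeta_1,\zeta_2,\dots$ correspond to the level-$L$ cells, counted backwards from the one containing $t$. The first $k$ iterations of \eqref{eq:lindley} stay within the first $3k$ of these cells. Iterating until time $0$ is reached gives
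\[
\Phi(t)\le\sup_{r\ge0}\sum_{i=1}^r\Big(2\zeta_i-\frac1{3n}\Big).
\]
By (a), the terms in each residue class modulo $5$ are i.i.d. By \eqref{eq:zeta}, $\E\zeta_1\le\E\zeta_1^2\le4C_1/n^2$. For large $n$ the terms therefore have mean at most $-1/(6n)$. Applying Kingman's bound to each class yields, for $n\ge n_0$,
\begin{equation}\label{eq:phi}
\E\Phi(t)\le60n\,\E\zeta_1^2\le1 .
\end{equation}

\T{Conclusion.} By \eqref{eq:scales}, the waiting blocks contain at most $\beta n\Phi(t)$ jobs. A job sent to $P_\ell$ remains for at most $d_\ell$ slots once its block starts. The number of batches sent to $P_{\ell+1}$ by time $T$ is at most $\Gamma_\ell(T)$. By (b) and \eqref{eq:zeta}, $\limsup_T\E\Gamma_\ell(T)/T\le2pg_\ell^{-4}$. Together with \eqref{eq:phi}, this gives
\[
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E\sum_iQ_i(t)\le\beta n+\lambda d_1+2\lambda\sum_{\ell<L}d_{\ell+1}g_\ell^{-4}\le\beta n+\lambda\beta(g_0^2+1).
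\]
The time-averaged laws are thus tight, so the chain is positive recurrent. By Fatou's lemma, the stationary mean obeys the same bound. Hence $D\le1+\beta(\rho^{-1}+g_0^2+1)\le Cb/n$. \qed

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:cells}.} For a cell $\mathcal C$, let $\mathcal C^+$ be its union with its two neighbors.

\T{Level 1.} Put $x=\lceil b/w_1\rceil$. For active $j$, put $h_j=\lceil(1+\eta)x/\nu_j\rceil$ and $y_j=|G_j|/w_1$. Then
\[
x\ge g_1,\qquad h_j\le d_1\le4x,\qquad y_j\ge\eta g_1/(J\sm).
\]
Call a server $i\in G_j$ \textit{sluggish} on $(t-h_j,t]$ if $\sum_{t-h_j<u<t}s_i(u)<x$. Declare $\mathcal C$ bad if, for some active $j$, one of the following occurs.
\begin{enumerate}
\item Some window of $h_j$ slots in $\mathcal C^+$ contains more than $(1-3\eta)y_j$ batches with label $j$.
\item More than $\eta|G_j|$ servers of $G_j$ are each sluggish on some window of $h_j$ slots in $\mathcal C^+$.
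\end{enumerate}
For large $g_0$ we have $h_j\le(1+2\eta)b/(w_1\nu_j)$. By \eqref{eq:capacity}, the mean number of label-$j$ batches in a window is at most
\[
\frac{\rho(1+2\eta)}{1-3\eta}\,y_j\le(1-5\eta)y_j .
\]
Take a union bound over the slot of the last label-$j$ batch in the window, and apply Chernoff's bound. The first event has probability at most $3pd_1e^{-c_1g_1}\le12\sm g_1e^{-c_1g_1}$, for a constant $c_1>0$.

The sum defining sluggishness has mean at least $(1+\eta)x-\sm$. By Hoeffding's inequality, a given server is sluggish on a given window with probability at most $e^{-c_2x}$. By Markov's inequality, the second event has probability at most $12xe^{-c_2x}/\eta$. The constants $c_1,c_2$ do not depend on $g_0$, so (a) holds for large $g_0$.

For (b), let $\Gamma^j(t)$ be the number of label-$j$ batches in $(0,t]$ minus the weight started in $G_j$ by time $t$. It increases only in slots $t\in R_1$ whose batch has label $j$. In such a slot, more than $|G_j|-w_1$ servers of $G_j$ are busy. Each of them starts a block in $(t-h_j,t]$ unless it is sluggish there. Indeed, if it starts none, then its whole capacity in the slots $t-h_j<u<t$ goes to one block, which remains unfinished.

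If the window $(t-h_j,t]$ meets a good cell, it follows that
\[
\Gamma^j(t)-\Gamma^j(t-h_j)\le(1-3\eta)y_j-\big((1-\eta)y_j-1\big)\le0 .
\]
Otherwise the increment is at most the number of label-$j$ batches in the window, all of which lie in bad cells. Apply Lemma \ref{lem:back} to $\Gamma^j$, with $d=h_j$ and with $A$ and $X_1$ restricted to label $j$. Increments of $\Gamma_1$ are at most those of $\sum_j\Gamma^j$, so summing over $j$ gives (b).

\T{Level $\ell\ge2$.} Write $g=g_{\ell-1}$. Declare $\mathcal C$ bad if some level-$(\ell-1)$ cell in $\mathcal C^+$ contains more than $8\sm g$ batches, or if more than ten such cells are bad. The dependence claim in (a) follows from $2d_{\ell-1}\le d_\ell$.

There are at most $3g$ level-$(\ell-1)$ cells in $\mathcal C^+$. Among eleven bad ones, the first, sixth and eleventh are at least five cells apart, and cells so separated have independent statuses. By \eqref{eq:scales} and Chernoff's bound,
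\[
\Pb(\mathcal C\text{ is bad})\le3ge^{-g}+(3g)^3g^{-24}\le g^{-16}\le g_\ell^{-8}.
\]

Let $t\in R_\ell$. More than $|P_\ell|-w_\ell$ servers of $P_\ell$ are busy. Their blocks have at most $d_\ell$ jobs, so each of them starts a block in $(t-d_\ell,t]$. The weight started in $P_\ell$ during this window is thus at least $100\sm g-1$.

Suppose that the window meets a good cell. By (b) at level $\ell-1$, the increment of $\Gamma_{\ell-1}$ over the window is at most $(2+10)\cdot8\sm g$. The increment of $\Gamma_\ell$ is then at most $96\sm g-(100\sm g-1)\le-1$. If the window meets no good cell, the increment is at most $A(t-d_\ell,t]=X_\ell(t-d_\ell,t]$, and this number is at least $1$. These two bounds give (c), and Lemma \ref{lem:back} gives (b). \qed

\medskip
Since $p\le c$ implies $b\ge28n$, Theorems \ref{thm:lower}(i) and \ref{thm:upper} combine as follows.

\begin{corollary}
Fix $\rho$, $K$ and $\sm$. Suppose that $n\ge n_0$, that all batches have size $b$, and that $p\le\rho/(28K\sm)$. Then the mean completion time of PI-Split with even splitting exceeds that of the function in Theorem \ref{thm:upper} by a factor $\Omega(\min\{n,b/n\})$. With deterministic capacities, the factor is $\Omega(n)$.
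\end{corollary}

\subsection{Stability of JIQ with and without splitting}

Consider $m$ \textit{fast} servers with $s_i\equiv\mu$, where $\mu\ge2$ is an integer, and $n-m$ \textit{slow} servers with $s_i\equiv1$, where $1\le m<n$. All batches have size $b$, a multiple of $\mu$. We vary $\lambda=pb$ through $p$. Let $\lambda^*$ be the positive root of
\[
\lambda(\lambda-n+m)=nm\mu .
\]

\begin{theorem}\label{thm:jiq}
In this system the following hold.\\
(i) uJIQ is stable if $y:=\lambda/\mu<m$ and $\lambda e^{m-y}(y/m)^m<n-m$.\\
(ii) For each $\varepsilon>0$ there is $b_0=b_0(n,m,\mu,\varepsilon)$ such that sJIQ is unstable whenever $b\ge b_0$ and $\lambda\ge\lambda^*+\varepsilon$.\\
(iii) Consequently, for each $\delta\in(0,1)$ there are $n,m,\mu,b$ such that uJIQ is stable for all $\rho\le1-\delta$ and sJIQ is unstable for all $\rho\ge\delta$.
\end{theorem}

\noindent\textit{Proof.} \textbf{Part (i).} Start the system empty. It suffices to show that each $Q_i(t)$ is tight in $t$. Extend the arrivals to $\mathbb Z$, and give every batch a uniform label in $\{1,\dots,n\}$. The label is its destination if it finds no idle server, in which case we call it a \textit{fallback} batch. Let $A_i$ count the batches with label $i$.

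After the first batch of a busy period, a server receives only fallback batches. Thus, for a fast server $i$,
\[
Q_i(t)\le Z_i(t):=b+\sup_{u\le t}\big(bA_i(u,t]-\mu(t-u)\big).
\]
Let $Z$ be the sum of the $Z_i$ over the fast servers. This process is stationary. Since $\lambda/n<\mu$, it has finite mean by Kingman's bound.

Let $F(t)$ count the fallback batches sent to slow servers by time $t$. Let $\Psi(t)\le Z(t)$ count the batches at fast servers whose service has not started. Set $\Gamma=F+\Psi$, with $\Gamma(t)=0$ for $t\le0$, and set $d=b/\mu$.

The function $\Gamma$ increases only in slots with a fallback batch. In such a slot $t$, all fast servers are busy, and each starts a batch in $(t-d,t]$. Hence
\[
\Gamma(t)-\Gamma(t-d)\le A(t-d,t]-m\le X(t-d,t],
\]
where $X$ counts the batches that have at least $m$ other batches in the preceding $d-1$ slots. Lemma \ref{lem:back} gives
\begin{equation}\label{eq:F}
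F(t)-F(u)\le d+X(u,t]+Z(u),\qquad0\le u\le t.
\end{equation}
The measure $X$ is stationary and ergodic. As $pd=y$, Chernoff's bound shows that its rate $\chi$ is at most $pe^{m-y}(y/m)^m$. By assumption $b\chi<n-m$, so there is $\alpha>0$ with $b(\chi+2\alpha)/(n-m)+b\alpha\le1$.

For a slow server $i$, let $F_i(t)$ count its fallback batches. Then $M_i=F_i-F/(n-m)$ is a martingale with increments bounded by $1$, and
\[
Q_i(t)\le b+\max_{0\le u\le t}\big(b(F_i(t)-F_i(u))-(t-u)\big).
\]
By \eqref{eq:F}, $Q_i(t)/b$ is at most $1+d$ plus the sum of
\begin{gather*}
\sup_{u\le t}\big(X(u,t]-(\chi+\alpha)(t-u)\big),\qquad\sup_{u\le t}\big(Z(u)-\alpha(t-u)\big),\\
\max_{0\le u\le t}\big(M_i(t)-M_i(u)-\alpha(t-u)\big).
\end{gather*}
The first two terms have laws that do not depend on $t$. They are finite almost surely, by the ergodic theorem and the Borel--Cantelli lemma respectively. The third is tight by Azuma's inequality and a union bound over $u$. This proves (i).

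\T{Part (ii).} Call a state \textit{mixed} if some, but not all, fast servers are idle. We use the following lemma, proved below.

\begin{lemma}\label{lem:lock}
Fix $n,m,\mu$. The stationary probability $z$ of a mixed state under sJIQ tends to $0$ as $b\to\infty$, uniformly over the values of $\lambda$ for which sJIQ is stable.
\end{lemma}

Suppose that sJIQ is stable, and let $q$ be the stationary probability that all fast servers are busy. A batch that finds them all busy either goes entirely to idle slow servers or is routed at random. In both cases the slow servers receive, in expectation, at least a fraction $(n-m)/n$ of it. Their throughput is at most $n-m$, so $\lambda q\le n$.

The fast servers must carry throughput at least $\lambda-(n-m)$. They do no work in a slot that has no arrival and begins with all of them idle. Hence $\lambda-n+m\le m\mu(q+z+p)$. Multiplying by $\lambda$ gives
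\[
\lambda(\lambda-n+m)\le nm\mu+m\mu\lambda(z+p).
\]
Here $\lambda\le n\mu$ and $p\le n\mu/b$. By Lemma \ref{lem:lock}, the last term tends to $0$ uniformly, so $\lambda<\lambda^*+\varepsilon$ for large $b$.

\T{Part (iii).} Take $n=2m$. The total capacity is $m(\mu+1)$, and $\lambda^*\le m(1+\sqrt{2\mu})$. Choose $\mu$ so large that
\[
1+\sqrt{2\mu}<\delta(\mu+1)\qquad\text{and}\qquad(1-\delta)(\mu+1)\le(1-\delta/2)\mu .
\]
Then choose $m>8\delta^{-2}\log\mu$. For $\rho\le1-\delta$ we have $y\le(1-\delta/2)m$, and therefore
\[
\lambda e^{m-y}(y/m)^m\le m\mu e^{-m\delta^2/8}<m .
\]
Thus (i) applies. Finally, choose $b>n\mu$ large enough for (ii) with $\varepsilon=\delta m(\mu+1)-\lambda^*$. \qed

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:lock}.} A busy fast server receives on average at most $\lambda/n\le\mu-c_0$ jobs per slot, where $c_0=(n-m)(\mu-1)/n>0$. Thus, for fast $i$,
\[
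\E[Q_i(t)^2-Q_i(t-1)^2\mid Q(t-1)]\le-2c_0Q_i(t-1)+\lambda b+\mu^2 .
\]
Averaging over time from the empty state bounds the stationary mean of $Q_i$ by $(n\mu b+\mu^2)/(2c_0)$.

Now take a stationary version, fix $\alpha>0$, and assume $b\ge2n\mu$, so that $p\le1/2$. The integers $H,k,N$ below do not depend on $b$ or $\lambda$.

\T{The fast servers empty together.} Choose $H$ so that some fast queue exceeds $Hb$ with stationary probability at most $\alpha$. Consider the times $jHb$, $0\le j<k$. By Markov's inequality, with probability at least $1-2\alpha$ all fast queues are at most $Hb$ at no fewer than half of these times.

At each such time, the next $Hb$ slots have no arrival with conditional probability $(1-p)^{Hb}\ge e^{-2n\mu H}$. If so, all fast servers become idle. Let $\sigma$ be the first time $t\ge0$ at which they are all idle, and put $T=kHb$. For large $k$ we obtain $\Pb(\sigma>T)\le3\alpha$. Since $\E A(0,2T]\le2n\mu kH$, we can also choose $N$ with $\Pb(A(0,2T]>N)\le\alpha$.

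\T{They then stay together.} Consider the first $N$ batches after $\sigma$. Say that a batch \textit{fails} if it finds a mixed state, or if the numbers of jobs it gives to two fast servers differ by more than $b^{2/3}$. Service does not increase the difference between two fast queues. Until the first failure, all such differences are therefore at most $r=Nb^{2/3}$.

Until then, the arrival-free evolution following each batch is deterministic and has at most $r$ mixed slots. The next batch thus finds a mixed state with conditional probability at most $pr$. In a state that is not mixed, an even split cannot fail, and random routing fails with probability at most $n^2b^{-1/3}$ by Chebyshev's inequality. A failure therefore occurs with probability at most $N(pr+n^2b^{-1/3})$.

If $\sigma\le T$, $A(0,2T]\le N$ and no batch fails, then $(T,2T]$ has at most $Nr$ mixed slots. By stationarity,
\[
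z\le4\alpha+N(pr+n^2b^{-1/3})+Nr/T=4\alpha+O(b^{-1/3}).
\]
Since $\alpha$ is arbitrary, the lemma follows. \qed

\section{Comparison with earlier simulations}\label{sec:compare}

The simulations of \cite{PI2} use $100$ servers with speed ratio $10$. The table evaluates Theorem \ref{thm:jiq} for two of their server mixes, with deterministic capacities $1$ and $10$ and a sufficiently large constant batch size.

\begin{center}
\begin{tabular}{c|c|c|c}
slow\,:\,fast & total capacity & uJIQ is stable for & sJIQ is unstable for\\ \hline
$50:50$ & $550$ & $\lambda\le360$ & $\lambda\ge251$\\
$10:90$ & $910$ & $\lambda\le650$ & $\lambda\ge306$
\end{tabular}
\end{center}

This does not conflict with those simulations. They draw $a(t)$ from a Poisson law with a large mean, so $p$ is close to $1$, while the losses proved here occur for small $p$. The stability theorem for PI-Split covers both regimes. Our results show that the favorable performance of even splitting does not.

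\begin{remark}
We do not prove a matching upper bound for even splitting, nor that sJIQ is stable below $\lambda^*$. We also do not explain the gain from splitting observed for JIQ with Poisson batches. The function of Theorem \ref{thm:upper} has large constants and is built for a constant batch size. It remains open whether a splitting function that knows neither the rates nor the load can attain the order $b/n$.
\end{remark}

\section{Appendix}

\noindent\textbf{Proof of \eqref{eq:straggler}.} Write $\mu=\mu_i\ge1$ and $S_j=\sum_{u=t}^{t+j-1}s_i(u)$. These capacities are independent of the routing decision in slot $t$. By FIFO, $T=\min\{j:S_j\ge x\}$.

Consider first the event $T>x/\mu+h+1$. Since $T\le x$, it is empty if $x\le h$. Otherwise it implies $S_j<x$ for $j=\lceil x/\mu+h\rceil$. The function $j\mapsto j/(j\mu-x)^2$ is decreasing for $j>x/\mu$, so Chebyshev's inequality gives
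\[
\Pb(S_j<x)\le\frac{vj}{(j\mu-x)^2}\le\frac{v(x/\mu+h)}{(h\mu)^2}\le\frac{2vx}{h^2}.
\]
The event $T<x/\mu-h-1$ implies $S_j\ge x$ for $j=\lfloor x/\mu-h\rfloor$, and is empty unless $j\ge1$. Its probability is at most $vj/(h\mu)^2\le vx/h^2$. Adding the two bounds proves \eqref{eq:straggler}. \qed

\end{document}
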